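\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Mini-Batch Recursive Halpern Algorithm:\\ Stochastic Nonexpansive Fixed Point Problems Are as Easy as Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding a fixed point of the expectation of a random nonexpansive mapping on a Hilbert space, assuming no moment beyond the first. We analyze a Halpern algorithm that uses two samples per iteration and has no parameter to tune. After $N$ samples, its expected residual is at most a universal constant times the sum of two terms: $D/N$, where $D$ is the initial distance to a fixed point, and the expected error of the sample mean of the $N$ mappings at that unknown fixed point. A matching lower bound determines the minimax residual for every integrable noise envelope. In particular, if the noise at the fixed point has $L^p$ norm at most $\sigma$, where $1<p\le2$, then the optimal sample complexity is $\Theta(D/\epsilon+(\sigma/\epsilon)^{p/(p-1)})$, with no logarithmic factor. We also obtain the optimal high-probability rate, strong laws for the residual, and almost-sure strong convergence of the iterates.
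\end{abstract}

\section{Introduction}
\subsection{Nonexpansive fixed point problem}
Convex feasibility problems, monotone inclusions, and convex minimization problems can all be written as $x=T(x)$ for a nonexpansive mapping $T$ on a Hilbert space. Accuracy is measured by the residual $\|x-T(x)\|$. Let $D$ be the distance from the initial point $x_0$ to a fixed point $x^\star$. The Krasnosel'ski\u\i--Mann algorithm has residual $O(D/\sqrt k)$ after $k$ steps. The Halpern algorithm \cite{halpern,wittmann},
\begin{align}\label{halpern}
x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}T(x_k),
\end{align}
has residual at most $2D/(k+1)$ \cite{lieder}, which is optimal \cite{parkryu}.

In large-scale problems, $T=\E_\xi[T_\xi]$ cannot be evaluated, and one can only sample nonexpansive mappings $T_\xi$. If every $T_\xi$ is constant, finding the fixed point is the same as estimating a mean. This paper asks how much harder the general problem is than this special case.

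\subsection{Stochastic fixed point algorithms}
Our starting point is the work of Iiduka \cite{iiduka}, who replaced $T$ in the Krasnosel'ski\u\i--Mann algorithm by the average $T_{\bm\xi_k}$ of $b_k$ sampled mappings. Under a uniform variance bound and $\sum_kb_k^{-1/2}<\infty$, he proved almost-sure convergence and an $O(1/\sqrt K)$ rate for the best of $K$ iterates. The batch condition forces $\Omega(K^3)$ samples, so this guarantee costs $\Omega(\epsilon^{-6})$ samples for residual $\epsilon$. He asked whether the Halpern algorithm can be used (see also \cite{iiduka2}) and what happens under heavy-tailed noise.

Much is now known when the variance is finite. The stochastic Krasnosel'ski\u\i--Mann algorithm has sample complexity of order $\epsilon^{-4}$ up to logarithms \cite{bravo,tamizholi}. Cortild, Cartis, and Peypouquet \cite{cortild} obtained this order for nonexpansive samples with finite variance at a fixed point only. Halpern-type methods attain $\tilde O(\epsilon^{-5})$ in normed spaces \cite{contreras} and $O(\epsilon^{-3})$ in Euclidean spaces \cite{cai,yoon1}. Nearly optimal bounds include $O(\epsilon^{-2}\log^3(1/\epsilon))$ by Chen and Luo \cite{chenluo}, $O(\epsilon^{-2}\log^2(1/\epsilon))$ by Yang et al.\ \cite{yang}, and the dual-anchor bound of Yoon and Loizou \cite{yoon2}. Diakonikolas \cite{diak} proved a high-probability bound $\tilde O(\epsilon^{-2})$ for nonexpansive samples, which also covers certain Banach spaces.

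The results of \cite{chenluo,yang} do not require the individual samples to be nonexpansive. For such general oracles a logarithmic loss is unavoidable \cite{foster}; see Lee and Kim \cite{leekim} for related algorithms and an impossibility result for monotone inclusions.

Less is known when the variance is infinite. Under a $p$-th moment bound with $1<p\le2$, the clipped method of Sadiev et al.\ \cite{sadiev} for cocoercive operators finds residual $\epsilon$ with $\tilde O(\epsilon^{-2p/(p-1)})$ samples. Almost-sure convergence of stochastic approximation under $p$-th moments is studied in \cite{nguyen}.

\subsection{Mini-batch recursive Halpern algorithm}
We replace $T(x_k)$ in \eqref{halpern} by a running estimate $y_k$:
\begin{align}\label{intro_alg}
y_k=T_{\bm\xi_k}(x_k)+\frac k{k+1}\big(y_{k-1}-T_{\bm\xi_k}(x_{k-1})\big),\qquad
x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}y_k.
\end{align}
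Each sampled mapping is evaluated at two points and then discarded. Our main result (Theorem \ref{thm:main}) shows that, with $b_k=2$ and $N=2k$ samples,
\begin{align}\label{intro_main}
\E\|x_k-T(x_k)\|\le\frac{6D}N+40\,\E\bigg\|\frac1N\sum_{j=1}^NT_{\xi_j}(x^\star)-T(x^\star)\bigg\|.
\end{align}
The only moment assumed is the one needed to define $T$. The last expectation is the error that we would make in merely evaluating $T(x^\star)$ by a sample mean if $x^\star$ were given to us. The results accompanying \eqref{intro_main} are as follows.
\begin{itemize}
\item The bound is minimax optimal for every integrable noise envelope, whenever it improves on the trivial bound $O(D)$. This holds even among methods that see each sampled mapping in its entirety (Theorem \ref{thm:lower}).
\item If the noise at $x^\star$ has $L^p$ norm at most $\sigma$, where $1<p\le2$, then the optimal sample complexity for small $\epsilon/D$ is
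\[
\Theta\big(D/\epsilon+(\sigma/\epsilon)^{p/(p-1)}\big).
\]
Algorithm \eqref{intro_alg} attains it without knowing $p$, $\sigma$, $D$, or $\epsilon$. For $p<2$, this halves the exponent in \cite{sadiev}. For $p=2$, it gives the exact order $D/\epsilon+\sigma^2/\epsilon^2$.
\item Failure probability $\delta$ multiplies this complexity by $\Theta(\log(1/\delta))$. A clipped version of \eqref{intro_alg} attains the resulting bound (Theorems \ref{thm:hp} and \ref{thm:lower}).
\item With $b_k$ of order $\log\log k$, the residual tends to zero almost surely under a first moment alone. If $\sum_kb_k^{1-p}<\infty$ and the $p$-th moment is finite, the iterates converge strongly to a fixed point almost surely (Theorem \ref{thm:as}).
\end{itemize}
The analysis also allows $T$ to be composed with a known nonexpansive mapping, which covers constraints and nonsmooth regularizers.

The ingredients of \eqref{intro_alg} are known. The estimate $y_k$ is the recursive momentum estimator of \cite{storm}, with the weights used in \cite{root} for strongly convex problems and in \cite{mou} for contractions. Cai et al.\ \cite{cai} combined the Halpern algorithm with a different recursive estimator. For affine mappings, \eqref{intro_alg} reduces to averaged constant-step stochastic approximation, as studied in \cite{bach}. To our knowledge, inequality \eqref{intro_main} and the sharp results above are new. They rest on an energy inequality (Lemma \ref{lem:energy}) in which nonexpansivity pays for all of the noise except the noise at $x^\star$.

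\subsection*{Notation and definitions}
Let $\HH\neq\{0\}$ be a separable real Hilbert space with identity mapping $\Id$. The closed ball with center $c$ and radius $s$ is $B_s(c)$, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. A mapping is nonexpansive if it is $1$-Lipschitz. We use two standard facts about a nonexpansive $S$ \cite[Chapter 4]{bc}. Its fixed point set is closed and convex. Moreover, if $w_k-S(w_k)\to0$, then every weak cluster point of $(w_k)$ is a fixed point of $S$ (demiclosedness).

We write $\E_\xi$ for the expectation over one fresh sample $\xi$, and $\V_\xi[X]\coloneqq\E_\xi\|X-\E_\xi X\|^2$. Logarithms are natural. For $u>0$ and $s\ge0$, put
\[
\omega_u(s)\coloneqq\min\{s^2/u,\ s\}.
\]

\section{Stochastic Nonexpansive Fixed Point Problem}
\subsection{Problem and examples}
\begin{problem}\label{prob}
Let $\xi$ be a random variable, let $(\xi,x)\mapsto T_\xi(x)\in\HH$ be measurable, and let $R\colon\HH\to\HH$ be a known mapping. With $T(x)\coloneqq\E_\xi[T_\xi(x)]$, find a fixed point of $R\circ T$. The residual of $x$ is
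\[
r(x)\coloneqq\|x-R(T(x))\|.
\]
\end{problem}

The problem of \cite{iiduka} is the case in which $R=\Id$, $\HH=\mathbb R^d$, and $\xi$ takes finitely many values.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[{\em(A1)}] {\em[Nonexpansivity]} $R$ and every $T_\xi$ are nonexpansive.
\item[{\em(A2)}] {\em[Solvability]} $\E_\xi\|T_\xi(x)\|<\infty$ for some, and hence every, $x$, and $R\circ T$ has a fixed point $x^\star$.
\end{enumerate}
\end{assumption}

Assumption \ref{ass} is in force throughout. We fix any such $x^\star$ and write
\[
y^\star\coloneqq T(x^\star),\qquad D\coloneqq\|x_0-x^\star\|,\qquad \zeta=\zeta(\xi)\coloneqq T_\xi(x^\star)-y^\star.
\]
Then $T$ is nonexpansive, $R(y^\star)=x^\star$, and $\E\zeta=0$. The nonexpansivity of the mappings in the following examples is standard \cite{bc}.

\begin{example}\label{ex}\leavevmode
\begin{enumerate}
\item[(i)] [Convex feasibility] Let $T_\xi=P_{C_\xi}$ and $R=\Id$, where the closed convex sets $C_\xi$ have a common point $x^\star$. Then $\zeta=0$.
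\item[(ii)] [Monotone inclusion] Let each $A_\xi$ be $\gamma$-cocoercive and let $B$ be maximal monotone. With $T_\xi=\Id-2\gamma A_\xi$ and $R=(\Id+2\gamma B)^{-1}$, Problem \ref{prob} is to solve $0\in\E_\xi[A_\xi(x)]+B(x)$.
\item[(iii)] [Convex minimization] Let each $f_\xi$ be convex with an $L$-Lipschitz gradient, and let $f=\E_\xi[f_\xi]$ with $\nabla f=\E_\xi[\nabla f_\xi]$. With $T_\xi=\Id-(2/L)\nabla f_\xi$ and $R=\Id$, we have $r(x)=(2/L)\|\nabla f(x)\|$. This includes least squares with bounded features and heavy-tailed labels.
\end{enumerate}
\end{example}

\subsection{Extrapolated stochastic mapping}
The estimate in \eqref{intro_alg} is an average of extrapolations $(k+1)T_\xi(x_k)-kT_\xi(x_{k-1})$. The next proposition shows that such extrapolations are nonexpansive about the solution, up to terms that telescope in $k$. Define the nonnegative functions
\[
\psi(x)\coloneqq\|x-x^\star\|^2-\E_\xi\|T_\xi(x)-T_\xi(x^\star)\|^2,\qquad
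\chi(y)\coloneqq\|y-y^\star\|^2-\|R(y)-x^\star\|^2.
\]

\begin{proposition}\label{prop}
Let $k\ge0$ and $x,x',y,y'\in\HH$, and put $h(\xi)\coloneqq(k+1)T_\xi(x)-kT_\xi(x')-T_\xi(x^\star)$. Then
\begin{align}
\|\E_\xi h\|^2+\V_\xi[h]+(k+1)\psi(x)&\le\|(k+1)x-kx'-x^\star\|^2+k\psi(x'),\label{ext_T}\\
\|(k+1)R(y)-kR(y')-x^\star\|^2+(k+1)\chi(y)&\le\|(k+1)y-ky'-y^\star\|^2+k\chi(y').\label{ext_R}
\end{align}
\end{proposition}

\begin{proof}
For all $a,a'\in\HH$,
\[
\|(k+1)a-ka'\|^2=k(k+1)\|a-a'\|^2+(k+1)\|a\|^2-k\|a'\|^2.
\]
Apply this identity to $(x-x^\star,x'-x^\star)$ and to $(T_\xi(x)-T_\xi(x^\star),T_\xi(x')-T_\xi(x^\star))$. Subtracting and taking expectations gives
\begin{align*}
&\|(k+1)x-kx'-x^\star\|^2-\E_\xi\|h\|^2\\
&\quad=k(k+1)\big(\|x-x'\|^2-\E_\xi\|T_\xi(x)-T_\xi(x')\|^2\big)+(k+1)\psi(x)-k\psi(x').
\end{align*}
The first term on the right is nonnegative by (A1), and $\E_\xi\|h\|^2=\|\E_\xi h\|^2+\V_\xi[h]$. This proves \eqref{ext_T}. The same computation with $R$ and $y^\star$ in place of $T_\xi$ and $x^\star$ proves \eqref{ext_R}.
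\end{proof}

The whole variance of $h$ appears on the left side of \eqref{ext_T}. A mini-batch of size $b$ returns only a fraction $1/b$ of it to the iteration. This is why $b=2$ will suffice.

\section{Mini-Batch Recursive Halpern Algorithm}
Algorithm \ref{algo} coincides with \eqref{intro_alg} when $R=\Id$. All samples $\xi_{k,i}$ are independent copies of $\xi$, and the batch sizes are deterministic.

\begin{algorithm}[ht]
\caption{Mini-Batch Recursive Halpern Algorithm}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\HH$ and batch sizes $b_k\ge2$. Set $x_{-1}\coloneqq y_{-1}\coloneqq x_0$.
\FOR{$k=0,1,\ldots$}
\STATE Sample $\bm\xi_k=(\xi_{k,1},\ldots,\xi_{k,b_k})$
\STATE $d_{k,i}\coloneqq(k+1)T_{\xi_{k,i}}(x_k)-kT_{\xi_{k,i}}(x_{k-1})$ \quad $(i=1,\ldots,b_k)$
\STATE $y_k\coloneqq\frac k{k+1}y_{k-1}+\frac1{(k+1)b_k}\sum_{i=1}^{b_k}d_{k,i}$
\STATE $x_{k+1}\coloneqq\frac1{k+2}x_0+\frac{k+1}{k+2}R(y_k)$
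\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\mathcal F_k$ be generated by $\bm\xi_0,\ldots,\bm\xi_{k-1}$, and let $\E_k\coloneqq\E[\,\cdot\,|\mathcal F_k]$. The analysis uses the $\mathcal F_k$-measurable objects
\begin{align*}
z_k&\coloneqq(k+1)x_k-kx_{k-1}-x^\star,&
h_k(\xi)&\coloneqq(k+1)T_\xi(x_k)-kT_\xi(x_{k-1})-T_\xi(x^\star),\\
m_k&\coloneqq k\big(y_{k-1}-T(x_{k-1})\big),&
\mu_k&\coloneqq\E_\xi h_k=(k+1)T(x_k)-kT(x_{k-1})-y^\star,\\
v_k&\coloneqq\V_\xi[h_k],&
\rho_k&\coloneqq(k+1)\psi(x_k)+k\chi(y_{k-1}).
\end{align*}
The increment of the scaled estimation error $m_k$ is
\begin{align}\label{e_def}
e_k\coloneqq m_{k+1}-m_k=(k+1)y_k-ky_{k-1}-y^\star-\mu_k.
\end{align}
Since $d_{k,i}=y^\star+h_k(\xi_{k,i})+\zeta(\xi_{k,i})$, Step 4 gives
\begin{align}\label{e_split}
e_k=\eta_k+\frac1{b_k}\sum_{i=1}^{b_k}\zeta(\xi_{k,i}),\qquad
\eta_k\coloneqq\frac1{b_k}\sum_{i=1}^{b_k}\big(h_k(\xi_{k,i})-\mu_k\big).
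\end{align}
Here $\E_k\eta_k=0$ and $\E_k\|\eta_k\|^2=v_k/b_k$. Finally, in the Hilbert space $\HH\times\HH\times\mathbb R$, define
\[
U_k\coloneqq\big(\mu_k,\ m_k/\sqrt3,\ \sqrt{\rho_k}\big),\qquad Je\coloneqq\big(e,\ e/\sqrt3,\ 0\big),
\]
so that $\|Je\|^2=\frac43\|e\|^2$. Our energy is
\[
W_0\coloneqq D,\qquad W_{k+1}\coloneqq\|U_k+Je_k\|,\qquad W_k^*\coloneqq\max_{j\le k}W_j.
\]

\subsection{Convergence}
We prove three lemmas. The first two are all that the main rate, Theorem \ref{thm:main}, requires. The first is deterministic and uses only Step 5, so it holds however the vectors $y_k$ are generated.

\begin{lemma}\label{lem:energy}
For every $k\ge0$, the following hold.
\begin{enumerate}
\item[{\em(i)}] $\|U_k\|^2+v_k\le W_k^2$.
\item[{\em(ii)}] $(k+1)r(x_k)\le D+2W_k$.
\item[{\em(iii)}] $\|x_k-x^\star\|\le W_k^*$, $k\|x_k-x_{k-1}\|\le2W_k^*$, and $\|h_k(\xi)\|\le3W_k^*$ for every $\xi$.
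\end{enumerate}
\end{lemma}

\begin{proof}
(i) Step 5 gives $(k+1)x_k=x_0+kR(y_{k-1})$ for all $k\ge0$. Hence
\[
z_{k+1}=(k+1)R(y_k)-kR(y_{k-1})-x^\star.
\]
By \eqref{ext_R} and \eqref{e_def},
\[
\|z_{k+1}\|^2+(k+1)\chi(y_k)\le\|\mu_k+e_k\|^2+k\chi(y_{k-1}).
\]
Add $(k+1)\psi(x_k)+\frac13\|m_{k+1}\|^2$ to both sides. The right side becomes $W_{k+1}^2$. After shifting the index, we have
\begin{align}\label{z_bound}
\|z_k\|^2+k\psi(x_{k-1})+k\chi(y_{k-1})+\tfrac13\|m_k\|^2\le W_k^2.
\end{align}
This also holds for $k=0$, since $\|z_0\|=D$ and $m_0=0$. On the other hand, \eqref{ext_T} gives
\[
\|\mu_k\|^2+v_k+(k+1)\psi(x_k)\le\|z_k\|^2+k\psi(x_{k-1}).
\]
Substituting this into \eqref{z_bound} proves (i).

(ii) We have $(k+1)\big(x_k-R(T(x_k))\big)=(x_0-x^\star)-w$, where
\[
w\coloneqq(k+1)R(T(x_k))-kR(y_{k-1})-x^\star.
\]
Since $(k+1)T(x_k)-ky_{k-1}-y^\star=\mu_k-m_k$, inequality \eqref{ext_R} yields
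\[
\|w\|^2\le\|\mu_k-m_k\|^2+k\chi(y_{k-1})\le4\|\mu_k\|^2+\tfrac43\|m_k\|^2+\rho_k\le4\|U_k\|^2\le4W_k^2.
\]

(iii) By \eqref{z_bound}, $\|z_j\|\le W_j$. The vector $x_k-x^\star$ is the average of $z_0,\ldots,z_k$, and $k(x_k-x_{k-1})=z_k-(x_k-x^\star)$. This proves the first two bounds. By (A1), $\|h_k(\xi)\|\le k\|x_k-x_{k-1}\|+\|x_k-x^\star\|$, which proves the third.
\end{proof}

The second lemma shows that the expected growth of the energy is governed by $\zeta$ alone.

\begin{lemma}\label{lem:super}
Let $u>0$ and $a_k(u)\coloneqq b_k\E[\omega_u(\|\zeta\|/b_k)]$. Algorithm \ref{algo} satisfies, for all $k,K\ge0$,
\begin{align}
\E_k\sqrt{u^2+W_{k+1}^2}&\le\sqrt{u^2+W_k^2}+3a_k(u),\label{super}\\
\PP(W_K^*\ge u)&\le\frac{2D^2}{u^2}+\frac{8K}u\E[\omega_u(\|\zeta\|)].\label{maximal}
\end{align}
If $\E\|\zeta\|^2\le\sigma^2$, then also $\E_kW_{k+1}^2\le W_k^2+4\sigma^2/b_k$.
\end{lemma}

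\begin{proof}
Put $X_i\coloneqq\zeta(\xi_{k,i})/b_k$. Because $\E X_i=0$, we can write $\sum_iX_i=X'+X''$, where
\[
X'\coloneqq\sum_i\big(X_i\one_{\|X_i\|\le u}-\E[X_i\one_{\|X_i\|\le u}]\big),\qquad
X''\coloneqq\sum_i\big(X_i\one_{\|X_i\|>u}-\E[X_i\one_{\|X_i\|>u}]\big).
\]
Let $a'\coloneqq(b_k/u)\E[\|X_1\|^2\one_{\|X_1\|\le u}]$ and $a''\coloneqq b_k\E[\|X_1\|\one_{\|X_1\|>u}]$. Then
\begin{align}\label{trunc}
a'+a''=a_k(u),\qquad\E\|X'\|^2\le ua',\qquad\E\|X''\|\le2a''.
\end{align}
The vector $\eta_k+X'$ is conditionally centered, and $\|\eta_k+X'\|^2\le\frac32\|\eta_k\|^2+3\|X'\|^2$. From $b_k\ge2$ and Lemma \ref{lem:energy}(i),
\begin{align}\label{second}
\E_k\|U_k+J(\eta_k+X')\|^2\le\|U_k\|^2+\frac{2v_k}{b_k}+4\E\|X'\|^2\le W_k^2+4\E\|X'\|^2.
\end{align}
The triangle inequality, Jensen's inequality, and \eqref{trunc} now give
\[
\E_k\sqrt{u^2+W_{k+1}^2}\le\sqrt{u^2+W_k^2+4ua'}+\frac4{\sqrt3}a''\le\sqrt{u^2+W_k^2}+2a'+3a''.
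\]
This proves \eqref{super}.

It follows that $\sqrt{u^2+W_k^2}-u+3\sum_{j=k}^{K-1}a_j(u)$, for $0\le k\le K$, is a nonnegative supermartingale. Since $a_j(u)\le\E[\omega_u(\|\zeta\|)]$, its initial value is at most $D^2/(2u)+3K\E[\omega_u(\|\zeta\|)]$. It is at least $(\sqrt2-1)u$ whenever $W_k\ge u$. The maximal inequality for nonnegative supermartingales gives \eqref{maximal}.

For the last assertion, use \eqref{second} with $\sum_iX_i$ in place of $X'$.
\end{proof}

The third lemma gives an exponential tail bound. Like Lemma \ref{lem:energy}, it permits a modification of Step 4, provided that $y_k$ is $\mathcal F_{k+1}$-measurable.

\begin{lemma}\label{lem:exp}
Let $0\le k_0<K$, $t>0$, and $q\ge1$. For $k_0\le k<K$, suppose that $b_k\ge102q$ and that, on the event $\{W_k^*\le t\}$,
\[
e_k=\eta_k+\frac1{b_k}\sum_{i=1}^{b_k}\big(\theta_k(\xi_{k,i})-\E_\xi\theta_k\big)+g_k.
\]
Here $g_k$ is $\mathcal F_{k+1}$-measurable, and $\theta_k(\cdot)$ is an $\mathcal F_k$-measurable function with $\|\theta_k(\xi)\|\le9t$ and $\E_\xi\|\theta_k\|^2\le3t^2/K$. Then
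\[
\PP\bigg(W_{k_0}^*\le\frac t4,\quad\sum_{k=k_0}^{K-1}\|g_k\|\le\frac t5,\quad W_K^*>t\bigg)\le2e^{-q}.
\]
\end{lemma}

\begin{proof}
We use the hyperbolic cosine method of Pinelis \cite{pinelis}. The Hessian of $w\mapsto\cosh\|w\|$ has norm at most $\cosh\|w\|$. Hence, if $\|Y\|\le1$, the second derivative of $s\mapsto\cosh\|w+sY\|$ on $[0,1]$ is at most $e^s\|Y\|^2\cosh\|w\|$. Since $\int_0^1(1-s)e^s\,ds<3/4$, Taylor's formula shows that every centered $Y$ with $\|Y\|\le1$ satisfies
\begin{align}\label{cosh}
\E\cosh\|w+Y\|\le\exp\big(\tfrac34\E\|Y\|^2\big)\cosh\|w\|.
\end{align}

Put $\lambda\coloneqq4q/t$, and work on $\{W_k^*\le t\}$ conditionally on $\mathcal F_k$. The vectors
\[
Y_i\coloneqq\frac\lambda{b_k}J\big(h_k(\xi_{k,i})-\mu_k+\theta_k(\xi_{k,i})-\E_\xi\theta_k\big)
\]
are independent and centered. By Lemma \ref{lem:energy}, $\|h_k(\xi)-\mu_k\|\le4t$. Therefore
\[
\|Y_i\|\le\frac{2}{\sqrt3}\cdot\frac{22\lambda t}{b_k}\le1,\qquad
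\E_k\|Y_i\|^2\le\frac{8\lambda^2}{3b_k^2}\Big(v_k+\frac{3t^2}K\Big).
\]
Applying \eqref{cosh} $b_k$ times, and using $6\lambda^2t^2/b_k\le q$, gives
\[
\E_k\cosh\Big\|\lambda U_k+\sum_iY_i\Big\|\le\cosh(\lambda\|U_k\|)\exp\Big(\frac{2\lambda^2v_k}{b_k}+\frac qK\Big).
\]
On $(0,t^2]$, the derivative of $s\mapsto\log\cosh(\lambda\sqrt s)$ is at least $\lambda\tanh(\lambda t)/(2t)\ge\lambda/(3t)$. Lemma \ref{lem:energy}(i) thus gives
\[
\cosh(\lambda\|U_k\|)\le\cosh(\lambda W_k)\exp\big(-\lambda v_k/(3t)\big).
\]
Because $2\lambda/b_k\le1/(3t)$, the two factors containing $v_k$ have product at most $1$.

Also, $\lambda W_{k+1}\le\|\lambda U_k+\sum_iY_i\|+2\lambda\|g_k\|/\sqrt3$. Consequently,
\[
Z_k\coloneqq\one_{W_{k_0}^*\le t/4}\,\cosh(\lambda W_k)\exp\bigg(-\frac{2\lambda}{\sqrt3}\sum_{j=k_0}^{k-1}\|g_j\|-\frac{q(k-k_0)}K\bigg)\qquad(k_0\le k\le K),
\]
stopped when $W_k$ first exceeds $t$, is a nonnegative supermartingale with $Z_{k_0}\le e^q$. On the event in the statement, its stopped value is at least
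\[
\tfrac12\exp\big(4q-8q/(5\sqrt3)-q\big)\ge\tfrac12e^{2q}.
\]
Markov's inequality completes the proof.
\end{proof}

These lemmas give the following almost-sure results.

\begin{theorem}\label{thm:as}
Under Assumption \ref{ass}, Algorithm \ref{algo} has the following properties.
\begin{enumerate}
\item[{\em(i)}] If $\E\|\zeta\|^p<\infty$ for some $p\in(1,2)$, then $r(x_k)=o(k^{1/p-1})$ a.s., for any batch sizes $b_k\ge2$.
\item[{\em(ii)}] If $b_k=\lceil210\log\log(k+3)\rceil$, then $r(x_k)\to0$ a.s. If, in addition, $\E\|\zeta\|^2\le\sigma^2$, then $\limsup_k\sqrt k\,r(x_k)\le3\sigma$ a.s.
\item[{\em(iii)}] Suppose either that $\zeta=0$ a.s., or that $\E\|\zeta\|^p<\infty$ and $\sum_kb_k^{1-p}<\infty$ for some $p\in(1,2]$. Then, almost surely, $r(x_k)=O(1/k)$ and $(x_k)$ converges strongly to a fixed point of $R\circ T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\epsilon>0$ and put $u_n\coloneqq\epsilon2^{n/p}$. For $s\ge0$, summing separately over $u_n\le s$ and $u_n>s$ gives two geometric series, and
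\[
\sum_{n\ge0}\frac{2^n}{u_n}\omega_{u_n}(s)\le C_p(s/\epsilon)^p,
\]
where $C_p$ depends only on $p$. By \eqref{maximal}, $\sum_n\PP(W_{2^n}^*\ge u_n)<\infty$. The Borel--Cantelli lemma gives $W_k^*=o(k^{1/p})$ a.s., and Lemma \ref{lem:energy}(ii) proves the claim.

(ii) Let $K=2^n$, $k_0=\lceil K^{1/4}\rceil$, and $q=2\log\log K$. For large $n$, we have $b_k\ge102q$ for all $k\ge k_0$. Moreover, $e^{-q}$ is summable in $n$. For the first claim, take $t=\epsilon K$ with $\epsilon>0$. For the second, take $t=s\sqrt K$ with $s>\sigma$. By \eqref{e_split}, the decomposition in Lemma \ref{lem:exp} holds with
\[
\theta_k=\zeta\one_{\|\zeta\|\le t},\qquad
g_k=\frac1{b_k}\sum_i\zeta(\xi_{k,i})\one_{\|\zeta(\xi_{k,i})\|>t}-\E[\zeta\one_{\|\zeta\|>t}].
\]
The bound $\E\|\theta_k\|^2\le3t^2/K$ is clear in the second case. In the first case it holds for large $n$, because $\E\|\theta_k\|^2=o(t)$ by dominated convergence. By \eqref{maximal} and $\omega_u(s)\le s$, we have $\PP(W_{k_0}^*>t/4)=O(K^{-1/4})$, which is summable in $n$.

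We next show that $G_n\coloneqq\sum_{k=k_0}^{K-1}\|g_k\|\le t/5$ for all large $n$, almost surely. In the first case, observe that $\sum_{k<K}b_k\sim Kb_{k_0}$. The ordinary strong law of large numbers therefore gives, for every fixed $M$,
\[
\limsup_nG_n/K\le2\E[\|\zeta\|\one_{\|\zeta\|>M}]\quad\text{a.s.}
\]
The right side tends to zero as $M\to\infty$. In the second case, a geometric sum gives
\[
\sum_n\frac{\E G_n}t\le\frac2s\,\E\bigg[\|\zeta\|\sum_n2^{n/2}\one_{s2^{n/2}<\|\zeta\|}\bigg]<\infty.
\]
Thus $G_n/t\to0$ a.s.\ in both cases.

By Lemma \ref{lem:exp} and the Borel--Cantelli lemma, almost surely $W_K^*\le t$ for all large $n$. Apply Lemma \ref{lem:energy}(ii) for $K/2\le k\le K$. We obtain $\limsup_kr(x_k)\le4\epsilon$ in the first case and $\limsup_k\sqrt k\,r(x_k)\le2\sqrt2s$ in the second. Let $\epsilon\downarrow0$ and $s\downarrow\sigma$.

(iii) Since $\omega_1(s)\le s^p$, either hypothesis gives $\sum_ka_k(1)<\infty$. By \eqref{super} and the supermartingale convergence theorem, $\sup_kW_k<\infty$ a.s. Lemma \ref{lem:energy} shows that $(x_k)$ is bounded, $x_{k+1}-x_k\to0$, and $r(x_k)=O(1/k)$.

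We claim that $(m_k)$ converges a.s. If $\zeta=0$, then
\[
\E_kW_{k+1}^2=\|U_k\|^2+\frac{4v_k}{3b_k}\le W_k^2-\frac{v_k}3,
\]
so $\sum_kv_k<\infty$ a.s. Under the other hypothesis, $\sum_k1/b_k<\infty$ and $v_k\le W_k^2$. In both cases, $\sum_k\E_k\|\eta_k\|^2<\infty$ a.s., so the martingale $\sum_k\eta_k$ converges a.s. By \eqref{trunc} with $u=1$, the other terms in \eqref{e_split} sum to an $L^2$-bounded martingale plus an a.s.\ absolutely convergent series. Hence $m_k\to m_\infty$ a.s.

Fix an outcome with these properties. The set $C\coloneqq\{(x,y):x=R(y),\ y=T(x)\}$ is the fixed point set of the nonexpansive mapping $(x,y)\mapsto(R(y),T(x))$. It is nonempty, closed, and convex. By demiclosedness, it contains every weak cluster point of the bounded sequence $(x_k,T(x_k))$.

The continuous convex function $\frac12\|x-x_0\|^2-\langle m_\infty,y\rangle$ is coercive on $C$, because $T$ is Lipschitz. Let $(\bar x,\bar y)$ minimize it on $C$. The optimality condition is
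\[
\langle x_0-\bar x,x-\bar x\rangle+\langle m_\infty,y-\bar y\rangle\le0\qquad((x,y)\in C).
\]
It follows that $c_k\coloneqq\langle x_0-\bar x,x_{k+1}-\bar x\rangle+\langle m_{k+1},T(x_k)-\bar y\rangle$ satisfies $\limsup_kc_k\le0$. Step 5 and the identity $(k+1)y_k=(k+1)T(x_k)+m_{k+1}$ give
\begin{align*}
(k+2)^2\|x_{k+1}-\bar x\|^2
&\le(k+1)^2\|y_k-\bar y\|^2+2(k+2)\langle x_0-\bar x,x_{k+1}-\bar x\rangle\\
&\le(k+1)^2\|x_k-\bar x\|^2+2(k+1)c_k+O(1).
\end{align*}
Summing over $k<K$ and dividing by $(K+1)^2$ proves $x_K\to\bar x$.
\end{proof}

Part (i) is the Marcinkiewicz--Zygmund rate of a sample mean. In part (ii), $k$ iterations use $N\asymp k\log\log k$ samples. Its two claims are therefore counterparts of Kolmogorov's strong law and of the iterated logarithm bound $O(\sigma\sqrt{\log\log N/N})$.

If $\HH=\mathbb R^d$ and the fixed point is unique, parts (i) and (ii) also give $x_k\to x^\star$ a.s. Indeed, $F\coloneqq\Id-R\circ T$ is $\frac12$-cocoercive. For each unit vector $e$, the function $s\mapsto\langle F(x^\star+se),e\rangle$ is therefore nondecreasing, and it is positive for $s>0$. By compactness of the unit sphere, $r$ is bounded away from zero outside every ball centered at $x^\star$. Without uniqueness, the iterates need not converge for constant batch sizes, as $T_\xi(x)=x+\xi$ with Gaussian $\xi$ shows.

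\subsection{Convergence rate}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, let $X_{j,i}\coloneqq\zeta(\xi_{j,i})/b_j$ and $Q_k\coloneqq(\sum_{j<k}\sum_{i\le b_j}\|X_{j,i}\|^2)^{1/2}$. For any batch sizes $b_j\ge2$ and every $k\ge0$, Algorithm \ref{algo} satisfies
\begin{align}\label{main}
\E[r(x_k)]\le\frac{3D+14\,\E Q_k}{k+1}\le\frac1{k+1}\bigg(3D+40\,\E\Big\|\sum_{j<k}\big(T_{\bm\xi_j}(x^\star)-T(x^\star)\big)\Big\|\bigg),
\end{align}
where $T_{\bm\xi_j}\coloneqq b_j^{-1}\sum_iT_{\xi_{j,i}}$. If $\E\|\zeta\|^2\le\sigma^2$, then also
\begin{align}\label{main2}
\sqrt{\E[r(x_k)^2]}\le\frac1{k+1}\bigg(3D+4\sigma\Big(\sum_{j<k}\frac1{b_j}\Big)^{1/2}\bigg).
\end{align}
\end{theorem}

\begin{proof}
The last assertion of Lemma \ref{lem:super} gives $\E W_k^2\le D^2+4\sigma^2\sum_{j<k}1/b_j$. With Lemma \ref{lem:energy}(ii), this proves \eqref{main2}. If $k=0$ or $\zeta=0$, then \eqref{main} follows from Lemma \ref{lem:energy}(ii) or \eqref{main2}, respectively. We may therefore assume $u\coloneqq\E Q_k>0$.

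We compare $u$ with truncated moments, in the spirit of Klass \cite{klass}. Enumerate the independent vectors $X_{j,i}$ with $j<k$ as $X_\ell$. Let $Q^{(\ell)}$ be defined as $Q_k$, but with $X_\ell$ omitted. Then $Q_k\le\|X_\ell\|+Q^{(\ell)}$, the variable $Q^{(\ell)}$ is independent of $X_\ell$, and $\E Q^{(\ell)}\le u$. With the convention $0/0=0$, Jensen's inequality in $Q^{(\ell)}$ gives
\[
u=\sum_\ell\E\frac{\|X_\ell\|^2}{Q_k}\ge\sum_\ell\E\frac{\|X_\ell\|^2}{\|X_\ell\|+u}\ge\frac12\sum_\ell\E[\omega_u(\|X_\ell\|)]=\frac12\sum_{j<k}a_j(u).
\]
Summing \eqref{super} now yields $\E W_k\le\sqrt{u^2+D^2}+6u\le D+7u$. Lemma \ref{lem:energy}(ii) gives the first inequality in \eqref{main}.

For the second, let $\varepsilon_\ell$ be independent random signs. The Khinchin--Kahane inequality \cite{latala} states that $(\sum_\ell\|w_\ell\|^2)^{1/2}\le\sqrt2\,\E\|\sum_\ell\varepsilon_\ell w_\ell\|$ for fixed $w_\ell\in\HH$. Together with symmetrization for the independent centered vectors $X_\ell$, it gives
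\[
\E Q_k\le\sqrt2\,\E\Big\|\sum_\ell\varepsilon_\ell X_\ell\Big\|\le2\sqrt2\,\E\Big\|\sum_\ell X_\ell\Big\|.
\]
Since $28\sqrt2<40$, the proof is complete.
\end{proof}

This proof uses the nonexpansivity of $T_\xi$ only through $\E_\xi\|T_\xi(x)-T_\xi(x')\|^2\le\|x-x'\|^2$. Theorem \ref{thm:main} therefore holds under this weaker condition, which is the one used in \cite{yoon1,yoon2}.

The condition $b_k\ge2$ cannot be dropped. Take $R=\Id$, $T_\xi(x)=\xi x$ with a random sign $\xi$, and $b_k=1$. Then $\zeta=0$ and $z_{k+1}=\xi_{k,1}z_k$. Hence $x_k$ is $x_0$ times an average of random signs, and $\E[r(x_k)]\asymp D/\sqrt k$.

\subsubsection{Concrete convergence rates}
Let $b_k=b\ge2$ and $N=bk$. Theorem \ref{thm:main} gives \eqref{intro_main} when $b=2$. Under Assumption \ref{ass} alone, it gives $\E[r(x_k)]\to0$ by the $L^1$ law of large numbers.

Suppose that $\E\|\zeta\|^p\le\sigma^p$ with $1<p\le2$. Since $Q_k^p\le\sum_\ell\|X_\ell\|^p$, we have $\E Q_k\le\sigma N^{1/p}/b$. Thus
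\begin{align}\label{p_rate}
\E[r(x_k)]\le\frac{3D}k+\frac{14\sigma}{N^{1-1/p}}.
\end{align}
With $b=2$, residual $\epsilon\le D$ is reached with $O(D/\epsilon+(\sigma/\epsilon)^{p/(p-1)})$ evaluations. This order is preserved for all larger $b$ up to the order of $(\epsilon/D)(\sigma/\epsilon)^{p/(p-1)}$. At that critical batch size, the number of iterations is $O(D/\epsilon)$, as in the noiseless case.

\subsubsection{High-probability rate}
Under heavy tails, even a sample mean does not have logarithmic dependence on the failure probability. We obtain such dependence by clipping the vectors $d_{k,i}$. In contrast to Theorem \ref{thm:main}, this uses bounds on the problem parameters.

\begin{theorem}\label{thm:hp}
Under Assumption \ref{ass}, let $\E\|\zeta\|^p\le\sigma^p$ with $1<p\le2$. Let $\bar D>0$ and $c\in\HH$ satisfy $D\le\bar D$ and $\|c-y^\star\|\le\bar D$; if $R=\Id$, one can take $c=x_0$. Given $K\ge1$ and $\delta\in(0,1/2]$, put
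\[
t\coloneqq4\bar D+5\sigma K^{1/p},\qquad b_k\coloneqq\lceil102\log(2/\delta)\rceil.
\]
Run Algorithm \ref{algo} with $d_{k,i}$ replaced by $P_{B_{5t}(c)}(d_{k,i})$ in Step 4. Then, with probability at least $1-\delta$,
\[
r(x_K)\le\frac{9\bar D}K+\frac{10\sigma}{K^{1-1/p}}.
\]
\end{theorem}

\begin{proof}
On $\{W_k^*\le t\}$, Lemma \ref{lem:energy}(iii) gives $y^\star+h_k(\xi)\in B_{4t}(c)$. On this event, define
\[
\theta_k(\xi)\coloneqq P_{B_{5t}(c)}\big(y^\star+h_k(\xi)+\zeta(\xi)\big)-y^\star-h_k(\xi),\qquad g_k\coloneqq\E_\xi\theta_k.
\]
Set both to zero off this event. By \eqref{e_def}, $e_k$ has the form required in Lemma \ref{lem:exp}.

The projection is nonexpansive and fixes $y^\star+h_k(\xi)$, so $\|\theta_k\|\le\min\{\|\zeta\|,9t\}$. It moves its argument by at most $\|\zeta\|$, and does not move it if $\|\zeta\|\le t$. Hence $\|\theta_k-\zeta\|\le\|\zeta\|\one_{\|\zeta\|>t}$. Since $\E\zeta=0$ and $(\sigma/t)^p\le1/(5K)$,
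\[
\E_\xi\|\theta_k\|^2\le(9t)^{2-p}\sigma^p\le\frac{3t^2}K,\qquad\|g_k\|\le\frac{\sigma^p}{t^{p-1}}\le\frac t{5K}.
\]
Also, $W_0\le t/4$. Lemma \ref{lem:exp} with $k_0=0$ and $q=\log(2/\delta)$ gives $\PP(W_K^*>t)\le\delta$. Lemma \ref{lem:energy}(ii) completes the proof.
\end{proof}

\subsection{Optimality}
In this subsection, $R=\Id$, and $D>0$ denotes an upper bound on $\|x_0-x^\star\|$. An \emph{$N$-sample method} is any randomized rule that receives $x_0$ and the entire mappings $T_{\xi_1},\ldots,T_{\xi_N}$, and returns a point $\hat x$. It may know all class parameters and use unlimited computation.

Let $Y\ge0$ be any integrable random variable, which we call a noise envelope. Let $\mathcal P(D,Y)$ be the class of problems satisfying Assumption \ref{ass} with $\|x_0-x^\star\|\le D$ and
\[
\E\Phi(\|\zeta\|)\le\E\Phi(Y)\quad\text{for every nondecreasing convex }\Phi\colon[0,\infty)\to[0,\infty).
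\]
For independent copies $Y_j$ of $Y$, put
\[
\kappa_N(Y)\coloneqq\frac1N\E\Big(\sum_{j=1}^NY_j^2\Big)^{1/2}.
\]

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item[{\em(i)}] For every $N\ge2$, $D>0$, and integrable $Y\ge0$,
\[
\frac1{132}\min\Big\{D,\frac DN+\kappa_N(Y)\Big\}\le\inf_{\hat x}\sup_{\mathcal P(D,Y)}\E[r(\hat x)]\le14\min\Big\{D,\frac DN+\kappa_N(Y)\Big\},
\]
where the infimum is over all $N$-sample methods. The upper bound is attained either by returning $x_0$ or by Algorithm \ref{algo} with $b_k=2$.
\item[{\em(ii)}] Let $1<p\le2$, $\sigma\ge0$, $\delta\in(0,1/2)$, and $K\coloneqq N/\log(1/(2\delta))\ge1$. For every $N$-sample method, there is a problem with $\|x_0-x^\star\|\le D$ and $\E\|\zeta\|^p\le\sigma^p$ on which
\[
\PP\bigg(r(\hat x)\ge\frac15\min\Big\{D,\frac DK+\frac\sigma{K^{1-1/p}}\Big\}\bigg)\ge\delta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
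We first prove the upper bound in (i). We always have $r(x_0)\le2D$. The function $(\sum_js_j^2)^{1/2}$ is convex and nondecreasing in each $s_j\ge0$. Replacing the variables $\|\zeta(\xi_j)\|$ by $Y_j$ one at a time gives $\E Q_k\le N\kappa_N(Y)/2$ for $b_j=2$ and $k=\lfloor N/2\rfloor$. Theorem \ref{thm:main} then gives $\E[r(x_k)]\le6D/N+14\kappa_N(Y)$.

For the lower bounds, we use Le Cam's two-point method \cite[Chapter 2]{tsybakov}. Translate so that $x_0=0$, and fix a unit vector $e$. Each construction consists of two problems, indexed by a sign.

\emph{A rare constraint.} Let $T_\xi$ be the constant mapping $\pm De$ with probability $\gamma$, and $\Id$ otherwise. Then $x^\star=\pm De$, $\zeta=0$, and $r(x)=\gamma\|x\mp De\|$. At every point, the two residuals sum to at least $2\gamma D$. With probability $(1-\gamma)^N$, all samples equal $\Id$, and the output then has the same law in both problems. Taking $\gamma=1/N$ shows that one of the two expected residuals is at least $D/(4N)$.

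\emph{A mean estimation problem.} Suppose $\E Y>0$, since otherwise (i) is already proved. The function $u\mapsto\E[\omega_u(Y)]/u$ is continuous and decreases from $\infty$ to $0$. Choose $u$ such that $N\E[\omega_u(Y)]=u$. Splitting each $Y_j$ at level $u$ gives
\[
N\kappa_N(Y)\le\sqrt{N\E[Y^2\one_{Y\le u}]}+N\E[Y\one_{Y>u}]\le2u.
\]
Let $w\coloneqq\min\{Y/u,1\}$. Conditionally on $Y$, let $S\in\{-1,1\}$ have mean $\pm w$. Let $T_\xi$ be the constant mapping $\frac a2YSe$, where $\xi=(Y,S)$ and $a\coloneqq\min\{1,2ND/u\}$. The fixed point is $\pm me$, where
\[
m=\frac a2\E[\omega_u(Y)]=\min\Big\{D,\frac u{2N}\Big\}\ge\min\Big\{D,\frac{\kappa_N(Y)}4\Big\}.
\]
We have $\|\zeta\|\le(Y+\E Y)/2$. By convexity and Jensen's inequality, both problems belong to $\mathcal P(D,Y)$.

The Hellinger affinity of the two laws $P_\pm$ of $\xi$ satisfies
\[
\int\sqrt{dP_+dP_-}=\E\sqrt{1-w^2}\ge1-\E[w^2]\ge1-\frac{\E[\omega_u(Y)]}u=1-\frac1N.
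\]
Le Cam's inequality $\int\min\{dP,dP'\}\ge\frac12(\int\sqrt{dP\,dP'})^2$ therefore gives
\[
\int\min\{dP_+^{\otimes N},dP_-^{\otimes N}\}\ge\frac12\Big(1-\frac1N\Big)^{2N}\ge\frac1{32}.
\]
The two residuals sum to at least $2m$ at every point, so one of their expectations is at least $m/32$. Finally,
\[
\max\Big\{\frac D{4N},\min\Big\{\frac D{32},\frac{\kappa_N(Y)}{128}\Big\}\Big\}\ge\frac1{132}\min\Big\{D,\frac DN+\kappa_N(Y)\Big\}.
\]
This proves (i).

For (ii), take $\gamma=1/(2K)\le1/2$. Then $(1-\gamma)^N\ge e^{-2\gamma N}=2\delta$. In the rare constraint construction, one of the two problems thus has $\PP(r(\hat x)\ge D/(2K))\ge\delta$.

Next, put $m\coloneqq\min\{D,\sigma K^{1/p-1}/3\}$. Let $T_\xi$ be the constant mapping $\pm(m/\gamma)e$ with probability $\gamma$, and the constant mapping $0$ otherwise. The fixed point is $\pm me$, and $(\E\|\zeta\|^p)^{1/p}\le2m\gamma^{1/p-1}\le\sigma$. The same argument gives $\PP(r(\hat x)\ge m)\ge\delta$ for one of the signs. Taking the larger of $D/(2K)$ and $m$ proves (ii).
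\end{proof}

To specialize (i) to the class $\E\|\zeta\|^p\le\sigma^p$, let $Y=\sigma N^{1/p}$ with probability $1/N$, and $Y=0$ otherwise. Then $\E Y^p=\sigma^p$ and $\kappa_N(Y)\ge\frac12\sigma N^{1/p-1}$. Together with \eqref{p_rate}, this shows that the minimax expected residual over that class is
\[
\Theta\Big(\min\Big\{D,\ \frac DN+\frac\sigma{N^{1-1/p}}\Big\}\Big),
\]
with universal constants. By Theorems \ref{thm:hp} and \ref{thm:lower}(ii), the optimal residual at failure probability $\delta\le1/8$ has the same form, with $N/\log(1/\delta)$ in place of $N$. Solving for $N$ gives the sample complexities stated in the introduction, with constants that depend only on $p$.

\subsection{Applying the theorems to Example \ref{ex}}
Let $b_k=2$ and $N=2k$, and suppose that (A2) holds.

\textit{Example \ref{ex}}(i) [Convex feasibility]. Since $\zeta=0$, Theorem \ref{thm:as}(iii) shows that $(x_k)$ converges strongly a.s.\ to a fixed point of $\E_\xi[P_{C_\xi}]$, that is, to a point belonging to almost every $C_\xi$. By \eqref{main2},
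\[
\Big(\E\big\|x_k-\E_\xi[P_{C_\xi}(x_k)]\big\|^2\Big)^{1/2}\le\frac{6D}N.
\]

\textit{Example \ref{ex}}(ii) [Monotone inclusion]. With $A\coloneqq\E_\xi[A_\xi]$, the forward-backward residual satisfies
\[
\frac{\E[r(x_k)]}{2\gamma}\le\frac{3D}{\gamma N}+40\,\E\bigg\|\frac1N\sum_{j=1}^NA_{\xi_j}(x^\star)-A(x^\star)\bigg\|.
\]

\textit{Example \ref{ex}}(iii) [Convex minimization]. The last iterate satisfies
\[
\E\|\nabla f(x_k)\|\le\frac{3LD}N+40\,\E\bigg\|\frac1N\sum_{j=1}^N\nabla f_{\xi_j}(x^\star)\bigg\|.
\]
Thus one pass over the data makes the true gradient as small, up to a constant factor and the term $LD/N$, as the empirical gradient at the true minimizer. Only $L$ needs to be known.

\section{Conclusion and Future Work}
For random nonexpansive mappings on a Hilbert space, the optimal fixed point residual is the error of mean estimation plus $D/N$, up to universal constants. One algorithm with batch size two attains this bound for every integrable noise envelope. Increasing batch sizes, a uniform variance bound, and even a finite variance are therefore unnecessary for an optimal rate. Larger batches remain useful for reducing the number of iterations, for obtaining high confidence, and for making the iterates converge when the fixed point is not unique.

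Our proofs require independent samples and two evaluations of each sampled mapping. It is natural to ask whether \eqref{intro_main} extends to Markovian sampling, and how much must be lost under heavy tails when each mapping can be evaluated only once. It would also be useful to attain the rate in Theorem \ref{thm:hp} without knowing $D$, $\sigma$, and $p$.

\end{document}
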